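\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\de}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\atanh}{atanh}

\begin{document}
\title{A Convexity Theorem for Linear Codes on the $q$-ary Symmetric and Binary-Input Gaussian Channels, and its Consequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The area theorem fixes the area under the GEXIT curve of a code. This paper determines which shapes the curve can take when the code is linear, for the $q$-ary symmetric channel and for the binary-input Gaussian channel. On both families we show that the GEXIT function of every symbol of every linear code is non-decreasing in the channel entropy. Hence the mutual information of a linear code is a concave function of the channel capacity. The statement fails for nonlinear inputs and for general degraded families. It follows that, on either family, nested linear codes have at all noise levels simultaneously the entropies of a time sharing of capacity-achieving codes. In particular, if all receivers of a broadcast channel belong to one of these families, linear encoders achieve exactly the time-sharing region. Finally, for the binary symmetric and Gaussian channels, we show that a decreasing branch of the extended BP GEXIT curve cannot be locally attracting under density evolution.
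\end{abstract}

\begin{IEEEkeywords}
Area Theorem, GEXIT curve, linear codes, entropy inequality, broadcast channel, time sharing, belief propagation
\end{IEEEkeywords}

\section{Introduction}
For transmission over the erasure channel, the EXIT curves of linear codes have a complete description. Such a curve takes values in $[0,1]$, it is non-decreasing, and its area is the rate \cite{AKtB}. Asymptotically nothing else can be said: the curve of a capacity-achieving code is a step, and by placing several such codes side by side one obtains any staircase.

M\'easson, Montanari, Richardson and Urbanke \cite{MMRU} carried the area rule over to general memoryless channels. They replaced the EXIT function by the generalized EXIT (GEXIT) function $g(h)$, the derivative of $H(X|Y)/n$ with respect to the channel entropy $h$. They also asserted that $g$ is non-decreasing for linear codes \cite[Lemma 7]{MMRU}, but the proof of that lemma treats only its other claims.

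The erasure argument does not extend. As the noise grows, the extrinsic estimate of a symbol deteriorates, which pushes $g$ up. But the kernel that measures this estimate moves as well, and it can push $g$ down. For a biased bit on the binary symmetric channel (BSC) only the second effect is present, and $g$ \emph{decreases}. This is Mrs.~Gerber's lemma \cite{WZ}, and it is the reason why superposition coding \cite{Cover} beats time sharing on the binary symmetric broadcast channel. To ask whether GEXIT curves are monotone is therefore to ask whether a linear code, of any length and structure, can imitate a biased input.

\subsection{Overview of Results}
We show that it cannot. Our results concern linear codes on the $q$-ary symmetric channel and binary linear codes on the binary-input additive white Gaussian noise channel (BAWGNC).

The main result, Theorem~\ref{thm:main}, states that on these families the GEXIT function of each symbol is non-decreasing. Thus
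\[
I(X;Y)\ \text{ is a concave function of the channel capacity.}
\]
No assumption is made on length, distance or sparseness. Some restriction on the family is necessary: we give a smooth degraded family on which the assertion of \cite{MMRU} is false.

Three consequences follow. First, the erasure picture holds in full on both families: monotonicity, the range $[0,1]$ and the area rule are asymptotically the only constraints on a GEXIT curve. We obtain the corresponding description for chains of nested codes (Theorem~\ref{thm:shape}). Second, if a linear encoder of length $n$ sends independent uniform messages $U_m$ to receivers of capacities $C_m$ in one family, then
\[
\sum_m \frac{I(U_m;Y^{(m)})}{C_m}\le n .
\]
The linear capacity region is therefore the time-sharing simplex (Theorem~\ref{thm:bc}). Third, it is expected in \cite[Section VIII]{MMRU} that decreasing branches of the extended belief propagation (EBP) GEXIT curve are unstable. For the BSC and the BAWGNC we prove that they are not locally attracting (Theorem~\ref{thm:stable}).

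Two weaker facts are well known. The conditional entropy on the Gaussian channel is convex in the signal-to-noise ratio \cite{GSV,Macris}. This holds for all inputs, so it cannot separate linear codes from others. Also, decoding from an information set gives $H(X|Y)\le nRh$ for a linear code of rate $R$. This is the single chord of our convex curve between $h=0$ and $h=1$. It settles the two-receiver broadcast problem when one receiver is noiseless. We know of no earlier proof of the general case. The inequalities for linear codes in \cite{HSS,Bhatt} are of a different kind: they compare a channel with an erasure channel. The closest analog of Theorem~\ref{thm:bc} is Ancheta's result \cite{Ancheta} that linear encoders achieve only time sharing in lossy compression of a uniform binary source.

The proofs use linearity in one way. The reliability of an extrinsic estimate does not depend on the transmitted codeword, so it is a function of independent noise variables. A Poincar\'e or logarithmic Sobolev inequality then forces an imperfect estimate to deteriorate at a definite speed. Lower bounds of this type on the slope of an error curve go back to Moore and Shannon \cite{MS} and to Tillich and Z\'emor \cite{TZ}. Reeves and Pfister \cite{RP} combined channel symmetry, variance decompositions and GEXIT functions in their analysis of Reed--Muller codes. Differentiating the entropy twice along a noise semigroup is the method of Bakry and \'Emery \cite{BE}. What is needed here is a test function for which the speed obtained outweighs the motion of the kernel at every noise level.

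\subsection{Paper Outline}
Section~\ref{sec:review} fixes notation. Section~\ref{sec:main} states the convexity theorem and gives the counterexamples. Sections~\ref{sec:qsc} and~\ref{sec:gauss} prove it for the two families. The three consequences are derived in Sections~\ref{sec:shape}, \ref{sec:bc} and~\ref{sec:ebp}, and Section~\ref{sec:end} lists some open questions. The scalar inequalities used along the way are verified in the appendices.

\section{Review and Notations}\label{sec:review}
Let $\G$ be a finite group of order $q\ge2$, written multiplicatively. A \emph{group code} is a subgroup $\code$ of $\G^n$. Linear codes over $\mathbb F_q$ are examples, and for binary codes we take $\G=\{\pm1\}$. The codeword $X$ is uniform on $\code$. The output is $Y=XZ$, componentwise, where the $Z_j$ are i.i.d.\ and independent of $X$. We consider two families.
\begin{itemize}
\item The \emph{$q$-ary symmetric channel}. Here $Z_j$ is the identity with probability $\alpha$ and each other element with probability $\beta$, where $\alpha+(q-1)\beta=1$ and $0<\beta<\alpha$. For $q=2$ this is the BSC.
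\item The \emph{BAWGNC} with signal-to-noise ratio $s>0$. Here $q=2$ and $Z_j=s+\sqrt s\,N_j$ with $N_j$ standard normal.
\end{itemize}
Both families are ordered by degradation. We parameterize them by the channel entropy $h\in(0,1)$, the conditional entropy of one uniform uncoded symbol in base $q$. The capacity is $C=1-h$. The \emph{entropy curve} of the code is
\[
\varphi(h)=\tfrac1n H(X|Y(h)),
\]
again in base $q$. It extends continuously to $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)$ equal to the rate. We write $h_2$ for the binary entropy function.

\begin{definition}[GEXIT Function \cite{MMRU}]
Let position $j$ have its own channel entropy $h_j$. The GEXIT function of position $i$ is
\[
g_i(h)=\frac{\partial H(X_i|Y)}{\partial h_i}=\frac{\partial H(X|Y)}{\partial h_i},
\]
evaluated at $h_1=\dots=h_n=h$. We put $g=\frac1n\sum_ig_i$.
\end{definition}

The two derivatives agree because $H(X|X_i,Y)$ does not depend on $h_i$. Thus $g=\varphi'$, which is the area theorem. Since $g_i$ is a ratio of two entropy increments, we may compute it with natural logarithms.

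We write $y_{\sim i}$ for $y$ without its $i$th component, and $y^{j,z}$ for $y$ with its $j$th component replaced by $z$. A function $\Phi$ of the output is \emph{invariant} if $\Phi(xy)=\Phi(y)$ for all $x\in\code$. In this case
\begin{equation}\label{eq:inv}
\Phi(Y)=\Phi(Z).
\end{equation}

We use two standard inequalities for functions of independent variables; see \cite[Chapters 3--5]{BLM}. The Efron--Stein inequality states that $\Var f\le\sum_j\E\Var_jf$, where $\Var_j$ is the variance over the $j$th variable alone. Next, let $\Ent(f^2)=\E[f^2\ln f^2]-\E f^2\ln\E f^2$. If $f$ is a Lipschitz function of a standard Gaussian vector and also depends on independent bits $B_j$ of arbitrary biases, then
\begin{equation}\label{eq:lsi}
\Ent(f^2)\le 2\,\E|\nabla f|^2+\tfrac12\sum_j\E(\Delta_jf)^2 .
\end{equation}
Here $\Delta_jf$ is the change of $f$ when $B_j$ is flipped. This is the logarithmic Sobolev inequality of Gross \cite{Gross}, tensorized with its two-point version. The bits are needed only in Section~\ref{sec:ebp}.

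\begin{lemma}[Derivative Under Symbol Noise]\label{lem:jump}
Let $U$ take finitely many values, let $V$ be an observation, and let $w(v)$ be the law of $U$ given $V=v$. Suppose that the component $V_j\in\G$ jumps to each other value at unit rate, independently of everything else, and that all values of $V$ have positive probability or density. If $\kappa$ is smooth on a neighborhood of a compact convex set containing the vectors $w(v)$, then
\[
\frac{\de}{\de t}\E\,\kappa(w(V))=-\E\sum_{z\in\G}B_\kappa\big(w(V),w(V^{j,z})\big),
\]
where $B_\kappa(w,w')=\kappa(w)-\kappa(w')-\nabla\kappa(w')\cdot(w-w')$.
\end{lemma}
\begin{IEEEproof}
Let $P_v$ be the vector of joint probabilities of $U$ and $V=v$, let $|P|$ be the sum of the entries of $P$, and put $K(P)=|P|\,\kappa(P/|P|)$. The expectation equals $\sum_vK(P_v)$, with an integral over any continuous components. We have $\dot P_v=\sum_z(P_{v^{j,z}}-P_v)$ and $\nabla K(P)\cdot P=K(P)$. The derivative is therefore
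\[
\sum_{v,z}\big[\nabla K(P_v)\cdot P_{v^{j,z}}-K(P_v)\big]
=\sum_{v,z}\big[\nabla K(P_{v^{j,z}})\cdot P_v-K(P_v)\big].
\]
Finally, $\nabla K(P')\cdot P=|P|\,[\kappa(w')+\nabla\kappa(w')\cdot(w-w')]$ for $w=P/|P|$ and $w'=P'/|P'|$.
\end{IEEEproof}

\section{The Convexity Theorem}\label{sec:main}
\begin{theorem}[Convexity Theorem]\label{thm:main}
Consider either a group code on the $q$-ary symmetric channel or a binary linear code on the BAWGNC. For every position $i$, the function $g_i$ takes values in $[0,1]$ and is non-decreasing on $(0,1)$. Consequently $H(X|Y)$ is convex in the channel entropy, and $I(X;Y)$ is concave in the channel capacity.
\end{theorem}

Discussion: If $A$ is a parity-check matrix and the channel is the BSC, then $H(X|Y)=nh-H(AZ)$, in additive notation. The theorem thus says that for \emph{every} binary matrix $A$ and i.i.d.\ Bernoulli$(p)$ bits $Z$, $p\le\frac12$, the entropy $H(AZ)$ is a concave function of $h_2(p)$. The next two examples show that neither the hypothesis on the input nor the one on the channel can be dropped.

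\begin{example}[Nonlinear Input]
Send a single bit of mean $d\in(0,1)$ over the BSC$(p)$, and let $\xi=1-2p$. Then $g=1-d\,\atanh(\xi d)/\atanh\xi$. As $h$ goes from $0$ to $1$, this falls from $1$ to $1-d^2$.
\end{example}

\begin{example}[General Degraded Family]
Send the repetition code of length two over a BSC$(p)$ followed by erasures of probability $e$. First raise $p$ from $0$ to $0.1$ with $e=0$, and then raise $e$ from $0$ to $1$. At the corner, $g$ drops from
\[
1-0.8\,\frac{\atanh 0.64}{\atanh 0.8}\approx0.448
\qquad\text{to}\qquad
\frac{h_2(0.18)-h_2(0.1)}{1-h_2(0.1)}\approx0.398 .
\]
Round the corner in a small neighborhood, keeping $p$ and $e$ non-decreasing. The result is a smooth, complete and degraded family on which $g$ is not monotone.
\end{example}

\section{The $q$-ary Symmetric Channel}\label{sec:qsc}
Let each output symbol jump to each other value at unit rate, and denote time derivatives by a dot. Then $\dot\beta=\alpha-\beta$ and $\dot\alpha=-(q-1)(\alpha-\beta)$, and $h$ increases with time. Put $L=\ln(\alpha/\beta)$.

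Fix $i$, and let $w=(w_x)_{x\in\G}$ be the law of $Y_i$ given $Y_{\sim i}$. It is a mixture of the rows of the channel matrix, so
\begin{equation}\label{eq:range}
\beta\le w_x\le\alpha .
\end{equation}
For $j\ne i$, let $w^{j,z}$ be the same vector computed from $Y^{j,z}$. We need three functions of a probability vector. The sums on the right run over unordered pairs of distinct symbols.
\begin{align*}
\kappa(w)&=\sum_x(qw_x-1)\ln w_x=\sum_{\{x,z\}}(w_x-w_z)\ln\frac{w_x}{w_z},\\
\chi(w)&=\sum_x\frac{(qw_x-1)^2}{w_x}=\sum_{\{x,z\}}\frac{(w_x-w_z)^2}{w_xw_z},\\
\omega(w)&=q-\Big(\sum_x\sqrt{w_x}\Big)^2=\sum_{\{x,z\}}\big(\sqrt{w_x}-\sqrt{w_z}\big)^2 .
\end{align*}
The function $\kappa$ is convex, and $B_\kappa(w,w')=\sum_xb(w_x,w'_x)$ with
\[
b(a,a')=\frac a{a'}-1-\ln\frac a{a'}+q\Big(a\ln\frac a{a'}-a+a'\Big).
\]

\begin{lemma}[GEXIT Function and its Slope]\label{lem:slope}
Let $J=\E\kappa(w)$ and $J_0=(q-1)(\alpha-\beta)L$. Then $g_i=1-J/J_0\in[0,1]$, and
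\begin{align}
-\dot J&=qJ+\E\chi(w)+\sum_{j\ne i}\E\sum_zB_\kappa(w,w^{j,z}),\label{eq:J}\\
-\dot J_0&=\Big(q+\frac{\alpha-\beta}{\alpha\beta L}\Big)J_0 .\label{eq:J0}
\end{align}
\end{lemma}
\begin{IEEEproof}
If only position $i$ jumps, then the law of $Y_{\sim i}$ is fixed and $\dot w_x=1-qw_x$. Hence $H(Y)=H(Y_{\sim i})-\E\sum_xw_x\ln w_x$ grows at rate $J$. By the same computation the channel entropy grows at rate $\kappa(\alpha,\beta,\dots,\beta)=J_0$. Since $H(X|Y)=H(X)+H(Z)-H(Y)$, we get $g_i=1-J/J_0$. As $\kappa$ is non-negative and convex, $0\le J\le J_0$.

Jumps at position $i$ change $\kappa(w)$ at rate
\[
\sum_x(1-qw_x)\big(q\ln w_x+q-1/w_x\big)=-q\kappa(w)-\chi(w).
\]
Jumps at $j\ne i$ are covered by Lemma~\ref{lem:jump} with $U=Y_i$ and $V=Y_{\sim i}$. This proves (\ref{eq:J}). For (\ref{eq:J0}), note that $\alpha-\beta$ decays at rate $q$ and that $\dot L=-(\alpha-\beta)/(\alpha\beta)$.
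\end{IEEEproof}

We must show that $J$ decays at least as fast as $J_0$. So far the input could have been arbitrary. The group structure enters in the next lemma.

\begin{lemma}[Poincar\'e Inequality for the Output]\label{lem:poinc}
Define
\[
\mathcal E_i=\E\sum_{\{x,z\}}\frac{(w_x+w_z)(\sqrt{w_x}-\sqrt{w_z})^2}{w_xw_z},\qquad
\mathcal E_j=\E\sum_{z}\sum_x\Big(\sqrt{w_x/w^{j,z}_x}-1\Big)^2\quad(j\ne i).
\]
Then $\E\,\omega(w)\le\frac{\alpha\beta}{\alpha+\beta}\sum_{j=1}^n\mathcal E_j$.
\end{lemma}
\begin{IEEEproof}
Let $p$ be the law of $Y$, and take as test function
\[
F(y)=\Big(\sum_zp(y^{i,z})\Big/p(y)\Big)^{1/2},\qquad\text{so that}\qquad F(Y)=w_{Y_i}^{-1/2}.
\]
Averaging over $Y_i$ given $Y_{\sim i}$, we find
\[
\Var\big(F(Y)\,\big|\,Y_{\sim i}\big)=\omega(w),\qquad
\E\sum_z\big(F(Y^{j,z})-F(Y)\big)^2=\mathcal E_j\quad(1\le j\le n).
\]
In particular $\E\,\omega(w)\le\Var F(Y)$.

Because $\code$ is a group, $p$ is invariant. Multiplication by a codeword only permutes the $q$ possible values of each component. Hence $F$ and $\sum_z(F(y^{j,z})-F(y))^2$ are invariant too. By (\ref{eq:inv}) we may replace $Y$ by $Z$, both in $\Var F(Y)$ and in the last expression for $\mathcal E_j$.

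The components of $Z$ are independent. Let $\mu$ be their common law. For $x\neq z$ we have $\mu_x\mu_z\le\frac{\alpha\beta}{\alpha+\beta}(\mu_x+\mu_z)$. So every function $f$ on $\G$ satisfies
\[
\Var_\mu f=\sum_{\{x,z\}}\mu_x\mu_z(f_x-f_z)^2\le\frac{\alpha\beta}{\alpha+\beta}\sum_x\mu_x\sum_z(f_z-f_x)^2 .
\]
The claim now follows from the Efron--Stein inequality.
\end{IEEEproof}

\begin{lemma}[Three Scalar Comparisons]\label{lem:scalar}
Let $\gamma=(\sqrt\alpha+\sqrt\beta)^2/(\alpha+\beta)$. For all $a,a'\in[\beta,\alpha]$,
\begin{align}
(a-a')\ln\frac a{a'}&\le L\,\frac{\sqrt\alpha+\sqrt\beta}{\sqrt\alpha-\sqrt\beta}\,\big(\sqrt a-\sqrt{a'}\big)^2,\label{eq:s1}\\
(a-a')^2&\ge\gamma\,(a+a')\big(\sqrt a-\sqrt{a'}\big)^2,\label{eq:s2}\\
b(a,a')&\ge\gamma\,\big(\sqrt{a/a'}-1\big)^2.\label{eq:s3}
\end{align}
\end{lemma}
The proof is in Appendix~\ref{app:q}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, symmetric channel]
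By (\ref{eq:range}), Lemma~\ref{lem:scalar} applies to the entries of $w$ and $w^{j,z}$. Inequality (\ref{eq:s2}) gives $\E\chi(w)\ge\gamma\mathcal E_i$. Inequality (\ref{eq:s3}) shows that the term of index $j$ in (\ref{eq:J}) is at least $\gamma\mathcal E_j$. Using Lemma~\ref{lem:poinc} and then (\ref{eq:s1}), we obtain
\begin{equation}\label{eq:chain}
-\dot J-qJ\;\ge\;\gamma\sum_j\mathcal E_j\;\ge\;\frac{(\sqrt\alpha+\sqrt\beta)^2}{\alpha\beta}\,\E\,\omega(w)\;\ge\;\frac{\alpha-\beta}{\alpha\beta L}\,J .
\end{equation}
Comparison with (\ref{eq:J0}) shows that $J/J_0$ is non-increasing in time. Hence $g_i$ is non-decreasing in $h$.
\end{IEEEproof}

Discussion: For the code with a single codeword, every step of (\ref{eq:chain}) is an equality. None of the constants could therefore have been weakened.

\section{The Gaussian Channel}\label{sec:gauss}
If $X_i$ is constant on the code, then $g_i=0$. Otherwise $X_i$ is uniform, and the extrinsic soft bit
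\[
D(y)=\E[X_i\,|\,Y_{\sim i}=y_{\sim i}]
=\frac{\sum_{x\in\code}x_i\exp\big(\sum_{j\ne i}x_jy_j\big)}{\sum_{x\in\code}\exp\big(\sum_{j\ne i}x_jy_j\big)}
\]
lies in $(-1,1)$ and has bounded derivatives. It satisfies $D(xy)=x_iD(y)$ for $x\in\code$. Hence $|D|$ and $\Gamma=s\sum_{j\ne i}(\partial D/\partial y_j)^2$ are invariant.

From now on, $D$ and $\Gamma$ without an argument are evaluated at $Z$. Then $\Gamma$ is the squared gradient of $D$ with respect to $N$. For every bounded invariant function $\Phi$ of $y_{\sim i}$,
\begin{equation}\label{eq:sym}
\E\big[\Phi\,\mathbf 1_{D<0}\big]=\E\Big[\Phi\,\frac{1-|D|}2\,\mathbf 1_{D\ne0}\Big].
\end{equation}
Indeed $D(Z)=X_iD(Y)$. Given $Y_{\sim i}$ with $D(Y)\ne0$, this is negative with probability $(1-|D(Y)|)/2$.

For $\eta\in\mathbb R$ put $\theta=\tanh\eta$ and
\[
k_\eta(d)=\frac{1-d^2}{1-\theta^2d^2}\in[0,1].
\]
Let $\nu_s$ be the probability measure on $\mathbb R$ with density proportional to $e^{-\eta^2/(2s)}\sech\eta$.

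\begin{lemma}[GEXIT Kernel as a Mixture]\label{lem:mix}
$g_i=\int\E\,k_\eta(D)\,\nu_s(\de\eta)$.
\end{lemma}
\begin{IEEEproof}
By \cite{GSV}, the derivative of $H(X|Y)$ in the $i$th signal-to-noise ratio is $-\frac12\E\Var(X_i|Y)$, in nats. Thus $g_i$ is the ratio of $\E\Var(X_i|Y)$ to its value for an uncoded bit. With $\eta=Z_i$, the conditional variance is $(1-\theta^2)(1-D^2)/(1+\theta D)^2$. Given $|\theta|$ and $|D|\ne0$, the product $\theta D$ is positive with probability $(1+|\theta D|)/2$. Averaging over its sign gives $\sech^2\eta\cdot k_\eta(D)$. The even part of the density of $Z_i$ is proportional to $e^{-\eta^2/(2s)}\cosh\eta$, and an uncoded bit has $D=0$. The claim follows.
\end{IEEEproof}

Both $D$ and $\nu_s$ depend on $s$. The next two lemmas bound their effects in terms of the same function
\[
\ell(d)=\tfrac13-\tfrac12\ln(1-d^2).
\]

\begin{lemma}[Speed of the Extrinsic Estimate]\label{lem:speed}
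For every $\eta$,
\[
-s\frac{\de}{\de s}\E\,k_\eta(D)\;\ge\;\E\big[\ell(D)\,k_\eta(D)\,(1-k_\eta(D))\big].
\]
\end{lemma}
\begin{IEEEproof}
Realize the outputs as $Y_j(s)=sX_j+W_j(s)$ with independent Brownian motions $W_j$. The value $Y_{\sim i}(s)$ is a sufficient statistic for its own past. So $D(Y(s))$ is a bounded martingale, and its quadratic variation grows at rate $\Gamma(Y(s))/s$. We have
\[
-\tfrac12k_\eta''(d)=(1-\theta^2)\,v(d),\qquad v(d)=\frac{1+3\theta^2d^2}{(1-\theta^2d^2)^3}.
\]
It\^o's formula and (\ref{eq:inv}) give
\begin{equation}\label{eq:ito}
-s\frac{\de}{\de s}\E\,k_\eta(D)=(1-\theta^2)\,\E[v(D)\,\Gamma].
\end{equation}

We apply (\ref{eq:lsi}) to a function that vanishes whenever the extrinsic decision is correct:
\[
f=\psi\big(\max(-D,0)\big),\qquad\psi(u)=\frac{u\sqrt{2(1+u^2)}}{1-\theta^2u^2}.
\]
Appendix~\ref{app:g} shows that, for $0\le u<1$,
\begin{equation}\label{eq:two}
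\frac{1-u}2\,\psi'(u)^2\le v(u),\qquad\qquad
\frac{1+u^2}{1+u}\,\ln\frac2{1-u}\ge2\ell(u).
\end{equation}
By (\ref{eq:sym}) and the first inequality, $\E|\nabla f|^2\le\E[v(D)\Gamma]$.

By Jensen's inequality, $\Ent(f^2)$ is at least the mean of the same functional computed conditionally on $u=|D|$. Given $u$, the variable $f^2$ equals $\psi(u)^2$ with probability $(1-u)/2$ and vanishes otherwise. With the second inequality in (\ref{eq:two}) we get
\[
\Ent(f^2)\ge\E\Big[\frac{1-u}2\,\psi(u)^2\ln\frac2{1-u}\Big]
\ge2\,\E\Big[\ell(u)\,\frac{u^2(1-u^2)}{(1-\theta^2u^2)^2}\Big].
\]
Insert both bounds into (\ref{eq:lsi}) and multiply by $(1-\theta^2)/2$. Since
\[
k_\eta(u)\,(1-k_\eta(u))=\frac{(1-\theta^2)\,u^2(1-u^2)}{(1-\theta^2u^2)^2},
\]
the claim follows from (\ref{eq:ito}).
\end{IEEEproof}

\begin{lemma}[Speed of the Kernel]\label{lem:drift}
For every fixed $d\in(-1,1)$,
\[
s\frac{\de}{\de s}\int k_\eta(d)\,\nu_s(\de\eta)\;\le\;\ell(d)\int k_\eta(d)\,(1-k_\eta(d))\,\nu_s(\de\eta).
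\]
\end{lemma}
\begin{IEEEproof}
Both sides vanish for $d=0$, so let $d\ne0$ and $c=(1-d^2)^{-1/2}$. Write $k$ for $k_\eta(d)$. Then
\[
k=\frac{\cosh^2\eta}{\sinh^2\eta+c^2},\qquad \partial_\eta k=2k(1-k)\tanh\eta .
\]
The left-hand side of the claim is $\frac12\Cov_{\nu_s}(\eta^2/s,\,k)$. The logarithmic derivative of the density of $\nu_s$ is $-\eta/s-\tanh\eta$. Integration by parts therefore gives
\[
\Cov_{\nu_s}\big(\eta^2/s+\eta\tanh\eta,\;k\big)=\int\eta\,\partial_\eta k\,\de\nu_s .
\]
Both $\eta\tanh\eta$ and $k$ increase with $|\eta|$, so their covariance is non-negative. The left-hand side is thus at most $\int\eta\tanh\eta\cdot k(1-k)\,\de\nu_s$.

It remains to show that $\eta\tanh\eta$ has mean at most $\ell(d)$ under the probability measure proportional to $k(1-k)\,\nu_s$. Its density is proportional to
\[
e^{-\eta^2/(2s)}\,\frac{\cosh\eta}{(\sinh^2\eta+c^2)^2}.
\]
The Gaussian factor decreases with $|\eta|$, so removing it can only increase the mean. Call the resulting mean $e(c)$. Under the new law $\sinh\eta=cT$, where $T$ has density proportional to $(1+t^2)^{-2}$ whatever the value of $c$. For fixed $T$ we have $\partial\eta/\partial\ln c=\tanh\eta$. Hence
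\[
\frac{\de e}{\de\ln c}=1-\E\big[\sech^2\eta\,(1-\eta\tanh\eta)\big].
\]
The last expectation is a positive multiple of
\[
\int(\eta\sech\eta)'\,(\sinh^2\eta+c^2)^{-2}\,\de\eta
=\int\frac{4\eta\sinh\eta}{(\sinh^2\eta+c^2)^{3}}\,\de\eta\;\ge\;0 .
\]
One more integration by parts gives $e(1)=\int\eta\tanh\eta\sech^3\eta\,\de\eta\big/\int\sech^3\eta\,\de\eta=\frac13$. So $e(c)\le\frac13+\ln c=\ell(d)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, Gaussian channel]
Lemma~\ref{lem:mix} shows that $g_i\in[0,1]$. We may differentiate its formula under the integral, because the integrands grow at most exponentially in $|\eta|$ and $\nu_s$ has Gaussian tails. Put
\[
\Theta=\E\int\ell(D)\,k_\eta(D)(1-k_\eta(D))\,\nu_s(\de\eta).
\]
In $s\,\de g_i/\de s$, the variation of $D$ contributes at most $-\Theta$ by Lemma~\ref{lem:speed}. The variation of $\nu_s$ contributes at most $\Theta$ by Lemma~\ref{lem:drift}. So $g_i$ is non-increasing in $s$, that is, non-decreasing in $h$.
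\end{IEEEproof}

\section{Which Curves Are GEXIT Curves?}\label{sec:shape}
In this section and the next we fix one family: the $q$-ary symmetric channel with $q$ a prime power, or the BAWGNC with $q=2$. Linear means linear over $\mathbb F_q$.

A capacity-achieving sequence of rate $1-\tau$ has the limiting entropy curve $(h-\tau)^+$. The next theorem says that mixtures of these curves exhaust all possibilities.

\begin{theorem}[Entropy Curves of Nested Linear Codes]\label{thm:shape}
Let $\code_1\subseteq\dots\subseteq\code_M$ be linear codes of the same length, with entropy curves $\varphi_1,\dots,\varphi_M$ on the fixed family. There are non-decreasing functions $\tau_1\ge\dots\ge\tau_M$ from $[0,1]$ to $[0,1]$ such that
\begin{equation}\label{eq:rep}
\varphi_m(h)=\int_0^1\big(h-\tau_m(u)\big)^+\,\de u\qquad\text{for all $m$ and all $h\in[0,1]$.}
\end{equation}
Conversely, for any such $\tau_1,\dots,\tau_M$ there is a sequence of chains of linear codes whose entropy curves converge uniformly to (\ref{eq:rep}).
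\end{theorem}

Discussion: Think of $u$ as a position within the block. At that position the $m$th code behaves like an ideal code of rate $1-\tau_m(u)$. The representation is exact at every finite length. For $M=1$, the theorem says that the uniform limits of entropy curves are precisely the integrals of non-decreasing functions $g:[0,1]\to[0,1]$. By convexity, the GEXIT curves then converge to $g$ at its points of continuity in $(0,1)$.

\begin{IEEEproof}
Let $X$ be uniform on $\code_{m+1}$, and let $U$ be its coset modulo $\code_m$. All cosets have the same entropy curve, so $n(\varphi_{m+1}-\varphi_m)=H(U|Y(h))$. This is non-decreasing in $h$ by degradation. Hence $\varphi_m'\le\varphi_{m+1}'$. Put
\[
\tau_m(u)=\inf\{h\in(0,1):\varphi_m'(h)>u\},
\]
with value $1$ if the set is empty. These functions are ordered as claimed. By Theorem~\ref{thm:main}, $\varphi'_m$ is non-decreasing with values in $[0,1]$. So, for almost every $h$, it equals the measure of $\{u:\tau_m(u)<h\}$. Integration gives (\ref{eq:rep}).

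For the converse, suppose first that the $\tau_m$ are constants. Let $\code_m$ be spanned by the first $\lfloor(1-\tau_m)n\rfloor$ rows of a uniformly random $n\times n$ matrix. Then $\varphi_m(1)\to1-\tau_m$ in probability. Random linear codes achieve the capacity of these channels \cite[Section 6.2]{Gallager}, so $\varphi_m(h)\to0$ in probability for each $h<\tau_m$. Since $\varphi_m(0)=0$ and $0\le\varphi_m'\le1$, this forces $\varphi_m\to(h-\tau_m)^+$ uniformly, in probability, for all $m$ at once.

The entropy curve of a direct sum is the average of the curves of its summands, weighted by length. Direct sums therefore realize the Riemann sums of (\ref{eq:rep}) in the limit. These sums converge uniformly because the $\tau_m$ are monotone.
\end{IEEEproof}

\section{Why Linear Codes Cannot Surpass Time Sharing}\label{sec:bc}
A sender has independent messages $U_1,\dots,U_M$, each uniform on a vector space over $\mathbb F_q$. It transmits a word $X$ of length $n$ that is a function of the messages. Receiver $m$ wants $U_m$. It observes $Y^{(m)}$, the output of the channel of capacity $C_m$ in the fixed family, where $C_1\ge\dots\ge C_M>0$.

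\begin{theorem}[Linear Capacity Region]\label{thm:bc}
Assume that, for each value of $U_M$, the word $X$ is an affine function of $(U_1,\dots,U_{M-1})$. Then
\[
\sum_{m=1}^M\frac{I(U_m;Y^{(m)})}{C_m}\le n .
\]
The closure of the set of rates achievable by linear encoders, under arbitrary decoding, is $\{R\ge0:\sum_mR_m/C_m\le1\}$.
\end{theorem}

Discussion: The dependence on the message of the weakest receiver is arbitrary. With two receivers, the gain of superposition is thus lost as soon as the clouds are affine subspaces, however their centers are chosen.

\begin{IEEEproof}
Let $Y_C$ be the output at capacity $C$, and put $F_m(C)=I(X;Y_C\,|\,U_{m+1},\dots,U_M)$. Then $F_0=0$ and $F_M(C)\le nC$. By independence of the messages and the chain rule,
\[
I(U_m;Y^{(m)})\le I(U_m;Y^{(m)}\,|\,U_{m+1},\dots,U_M)=F_m(C_m)-F_{m-1}(C_m).
\]
For $m<M$, the conditional law of $X$ given $U_{m+1},\dots,U_M$ is uniform on a coset of a linear code. By Theorem~\ref{thm:main}, $F_m$ is concave. As $F_m(0)=0$, the ratio $F_m(C)/C$ is non-increasing. Therefore
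\[
\sum_{m=1}^M\frac{I(U_m;Y^{(m)})}{C_m}
\le\frac{F_M(C_M)}{C_M}+\sum_{m=1}^{M-1}\Big(\frac{F_m(C_m)}{C_m}-\frac{F_m(C_{m+1})}{C_{m+1}}\Big)\le n .
\]
Fano's inequality turns this into the bound on the rates. Direct sums of capacity-achieving linear codes attain it.
\end{IEEEproof}

\begin{example}[Two BSCs]
Take crossover probabilities $0.01$ and $0.2$. Superposition with Bernoulli$(0.1)$ clouds \cite{Cover} achieves $R_1=h_2(0.108)-h_2(0.01)$ and $R_2=1-h_2(0.26)$. Here $R_1/C_1+R_2/C_2\approx1.07$, so no linear encoder approaches this pair.
\end{example}

\begin{example}[Degradation Alone Does Not Suffice]
Let $W_1$ reveal its input with probability $a=0.1$ and act as a BSC$(0.1)$ otherwise. The receiver knows which case occurred. Obtain $W_2$ by passing the revealed bits through a BSC$(p)$. Let $W^-$ and $W^+$ be the check-node and variable-node combinations of two copies of $W$, so that $C(W^-)+C(W^+)=2C(W)$ \cite{Arikan}.

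Send $(X'X'',X'')$, where $X'$ comes from a good linear code for $W_2^-$ and $X''$ from one for $W_1^+$. Both receivers decode $X'$, and the first then decodes $X''$. This linear scheme achieves
\[
\frac{R_1}{C_1}+\frac{R_2}{C_2}=1+\frac12\Big(\frac{C(W_2^-)}{C_2}-\frac{C(W_1^-)}{C_1}\Big).
\]
We have $C_2=C_1-a\,h_2(p)$, and $C(W_2^-)=C(W_1^-)-(2a^2+o(1))\,h_2(p)$ as $p\to0$. Since $2a<1-h_2(0.18)\le C(W_1^-)/C_1$, the bracket is positive for small $p$. On this degraded pair, linear codes do beat time sharing.
\end{example}

\section{Decreasing Branches of the Extended BP GEXIT Curve}\label{sec:ebp}
We return to the setting of \cite{MMRU}: an LDPC ensemble with polynomial degree distribution pair $(\lambda,\rho)$, used on the BSC or the BAWGNC. Let $\mathsf c_h$ be the channel density, and let $T_h(\mathsf a)=\mathsf c_h\star\lambda(\rho(\mathsf a))$ be the density evolution operator. Let $G_h(\mathsf a)$ be the GEXIT value of a bit with extrinsic density $\Lambda(\rho(\mathsf a))$, where $\Lambda$ is the variable degree distribution from the node perspective. The EBP curve consists of points $(h,G_h(\mathsf f))$ with $T_h(\mathsf f)=\mathsf f$.

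The asymptotic MAP and BP GEXIT curves are (upper) limits of averages of GEXIT functions of linear codes, tree codes in the second case. By Theorem~\ref{thm:main} both are non-decreasing. To reach other fixed points we must allow arbitrary densities at the leaves of the tree.

\begin{lemma}[Side Information]\label{lem:side}
Consider a binary linear code, a position $i$, and a set $S$ of other positions. Positions outside $S$ use the BSC, or the BAWGNC, of entropy $h$. Positions in $S$ use arbitrary fixed binary memoryless symmetric channels, and the signs of their log-likelihood ratios are then flipped at unit rate for a time $t(h)>0$. For every compact interval in $(0,1)$ there is a constant $A$, depending only on the interval and the family, such that $g_i$ is non-decreasing on the interval whenever $t'(h)\ge A$.
\end{lemma}
\begin{IEEEproof}
Condition on the original magnitudes of the log-likelihood ratios in $S$. Their law does not depend on $h$, and each $j\in S$ now sees a BSC with positive crossover probability.

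For the BSC family, repeat Section~\ref{sec:qsc}. In Lemma~\ref{lem:poinc}, the coefficient $\alpha\beta$ of $\mathcal E_j$ is replaced, for $j\in S$, by a number at most $1/4$. In (\ref{eq:J}), the term of index $j$ is multiplied by the speed of $t(h)$ relative to the time of that section. Property (\ref{eq:range}) involves only position $i$. So the final bound in (\ref{eq:chain}) persists if this relative speed is at least $1/(4\alpha\beta)$.

For the BAWGNC, use (\ref{eq:lsi}) with the noise bits in $S$, and put $\Sigma=\sum_{j\in S}\E(\Delta_jD)^2$. Formula (\ref{eq:psi}) below gives $\psi'^2\le32\cosh^8\eta$. Hence the lower bound of Lemma~\ref{lem:speed}, for the Gaussian positions, loses at most $8\Sigma\cosh^6\eta$. On the other hand, $-\frac12k_\eta''\ge\sech^2\eta$. By Lemma~\ref{lem:jump} with $U=X_i$, the flips increase $\E k_\eta(D)$ at rate at least $\Sigma\sech^2\eta$ per unit of $t$. After integration over $\eta$, the loss is covered if
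\[
-s\frac{\de t}{\de s}\ge8\int\cosh^6\eta\,\de\nu_s\Big/\int\sech^2\eta\,\de\nu_s .
\]
In both cases the required value of $t'(h)$ is bounded on compact intervals.
\end{IEEEproof}

\begin{definition}[Locally Attracting Branch]
Let $\mathsf f_h$ be a fixed point of $T_h$ for each $h$ near $h_0\in(0,1)$. This branch is \emph{locally attracting} at $h_0$ if $\mathsf f_{h_0}$ has a weak neighborhood $\mathcal N$ in the space of symmetric densities with the following property. For all $h$ near $h_0$ and all $\mathsf a\in\mathcal N$, the iterates $T_h^r(\mathsf a)$ converge weakly to $\mathsf f_h$.
\end{definition}

\begin{theorem}[Attracting Branches Are Monotone]\label{thm:stable}
On the BSC and on the BAWGNC, if a branch is locally attracting at $h_0$, then $h\mapsto G_h(\mathsf f_h)$ is non-decreasing near $h_0$. Hence a branch along which the GEXIT value strictly decreases is nowhere locally attracting.
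\end{theorem}
\begin{IEEEproof}
Take $A>0$ from Lemma~\ref{lem:side} for an interval around $h_0$. For $|h-h_0|<\epsilon$, let $\mathsf a_h$ be the density of the channel $\mathsf f_{h_0}$ followed by sign flips for the time $A(h-h_0+\epsilon)$. If $\epsilon$ is small, all these densities lie in $\mathcal N$.

The number $G_h(T_h^r(\mathsf a_h))$ is the GEXIT function of the root of a computation tree whose leaves are observed through $\mathsf a_h$, averaged over the tree. By Lemma~\ref{lem:side} it is non-decreasing in $h$. For fixed $h$, the GEXIT kernel is a bounded continuous function of the soft bit. So this number converges to $G_h(\mathsf f_h)$ as $r\to\infty$, and the limit is non-decreasing.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}
On the $q$-ary symmetric channel and the BAWGNC, the GEXIT curves of linear codes obey the same rules as EXIT curves on the erasure channel, and asymptotically no others. Within either family, the entropy curves of nested linear codes cannot be told apart from those of time sharing.

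Several questions remain. One is to characterize the degraded families on which all linear codes have monotone GEXIT curves. Another is to find the linear capacity region of a general degraded symmetric pair, which can exceed time sharing as we have seen. It would also be useful to treat group codes with larger constellations on the Gaussian channel. Finally, Theorem~\ref{thm:stable} does not address the uniqueness and smoothness of the EBP curve, which were asked for in \cite{MMRU}.

\appendices
\section{Proof of Lemma~\ref{lem:scalar}}\label{app:q}
All three claims are trivial for $a=a'$. Otherwise let $u=|\ln(a/a')|\in(0,L]$. Then
\[
\frac{(a-a')\ln(a/a')}{(\sqrt a-\sqrt{a'})^2}=u\coth\frac u4,\qquad
\frac{(a-a')^2}{(a+a')(\sqrt a-\sqrt{a'})^2}=1+\sech\frac u2 .
\]
The first function increases with $u$ and the second decreases. Their values at $u=L$ are the constants in (\ref{eq:s1}) and (\ref{eq:s2}).

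For (\ref{eq:s3}), put $y=\sqrt{a/a'}$ and $\sigma=\sqrt{\alpha/\beta}$, so that $\sigma\ge\max(1,y)$. Let
\[
P=y-1-\ln y\ge0,\qquad Q=2y^2\ln y-y^2+1\ge0 .
\]
Then $b(a,a')=(y-1)^2+2P+qa'Q$ and $\gamma=1+2\sigma/(\sigma^2+1)$. Moreover,
\[
qa'\ge q\beta=\frac q{\sigma^2+q-1}\ge\frac2{\sigma^2+1}.
\]
It therefore suffices to prove that
\[
\Xi(\sigma)=(\sigma^2+1)P+Q-\sigma(y-1)^2\ge0 .
\]
We have $P=\int_1^y\frac{x-1}x\,\de x\ge\frac{(y-1)^2}{2\max(1,y)}$. Hence $\Xi'(\sigma)=2\sigma P-(y-1)^2\ge0$ for $\sigma\ge\max(1,y)$, and only the left endpoint has to be checked. If $y\le1$, then $\Xi(1)\ge Q\ge0$. If $y\ge1$, expansion gives $\Xi(y)=(y^2-1)\ln y\ge0$.

\section{Proof of Eq.~(\ref{eq:two})}\label{app:g}
With $y=\theta^2u^2\in[0,u^2]$,
\begin{equation}\label{eq:psi}
\psi'(u)=\frac{\sqrt2\,(1+2u^2+y)}{\sqrt{1+u^2}\,(1-y)^2}.
\end{equation}
The first inequality in (\ref{eq:two}) is thus equivalent to
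\[
(1+u^2)(1+3y)(1-y)-(1-u)(1+2u^2+y)^2\ge0 .
\]
The left-hand side is concave in $y$. At $y=0$ it equals $u\,[\,1-3u+3u^2+u^2(1-2u)^2\,]$, and at $y=u^2$ it equals $u(1-u)^3(1+3u^2)$. Both values are non-negative.

Since $\frac{1+u^2}{1+u}=1-\frac{u(1-u)}{1+u}$, the second inequality is equivalent to
\[
\ln2-\frac23+\ln(1+u)\ge\frac u{1+u}\,(1-u)\ln\frac2{1-u}.
\]
This holds because $\ln2>\frac23$, $\ln(1+u)\ge\frac u{1+u}$, and $x\ln(2/x)\le2/e<1$ for $x>0$.

\begin{thebibliography}{99}
\bibitem{AKtB} A.~Ashikhmin, G.~Kramer, and S.~ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{MMRU} C.~M\'easson, A.~Montanari, T.~Richardson, and R.~Urbanke, ``The generalized area theorem and some of its consequences,'' arXiv:cs/0511039, 2005. Section and lemma numbers refer to this version.
\bibitem{WZ} A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
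\bibitem{Cover} T.~M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, 1972.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{Macris} N.~Macris, ``Griffith--Kelly--Sherman correlation inequalities: A useful tool in the theory of error correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{HSS} J.~Haz{\l}a, A.~Samorodnitsky, and O.~Sberlo, ``On codes decoding a constant fraction of errors on the BSC,'' in \emph{Proc. ACM STOC}, 2021.
\bibitem{Bhatt} ``A sharp Bhattacharyya entropy inequality for binary linear codes,'' arXiv:2612.21208, 2026.
\bibitem{Ancheta} T.~C. Ancheta, \emph{Bounds and Techniques for Linear Source Coding}, Ph.D. dissertation, University of Notre Dame, 1977.
\bibitem{MS} E.~F. Moore and C.~E. Shannon, ``Reliable circuits using less reliable relays,'' \emph{J. Franklin Inst.}, vol.~262, 1956.
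\bibitem{TZ} J.-P. Tillich and G.~Z\'emor, ``Discrete isoperimetric inequalities and the probability of a decoding error,'' \emph{Combin. Probab. Comput.}, vol.~9, 2000.
\bibitem{RP} G.~Reeves and H.~D. Pfister, ``Reed--Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.
\bibitem{BE} D.~Bakry and M.~\'Emery, ``Diffusions hypercontractives,'' in \emph{S\'eminaire de Probabilit\'es XIX}, Springer, 1985.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Gross} L.~Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol.~97, 1975.
\bibitem{Gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{Arikan} E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
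\end{thebibliography}
\end{document}
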